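# Stable Wasserstein Exponential Smoothing for Multivariate Distributional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, Wasserstein exponential smoothing minimizes a discounted Wasserstein loss and is Lipschitz in the data. In higher dimensions the minimizer is not even continuous. We show that both properties can nevertheless be recovered at a small price. For time series of $N$-point empirical distributions on $\mathbb R^d$, there is a smoother whose discounted loss is within a factor $1+\varepsilon$ of the minimum and whose Lipschitz constant is $O_\varepsilon(\sqrt{\log N})$. The constant does not depend on the dimension, the length of the history or the scale of the data, and no regularity is assumed. Its order is optimal for $d\ge3$. An explicit convex program attains $O_\varepsilon(\log N)$. Stability yields a dimension-free bound on forecast risk under drift. Finally, already in the plane, every rule that keeps the influence weights of scalar smoothing has, in the long-memory limit, no better worst-case risk than the naive forecast.

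**Keywords:** Distributional forecasting; Wasserstein barycenter; Lipschitz stability; Empirical distributions; Reversible Markov chains.

## 1 Introduction

A day of intraday returns on several assets is a cloud of points in $\mathbb R^d$. Forecasting the next cloud calls for an average of past clouds. That average should respect transport geometry, and it should not react violently to small errors in the data.

For $d=1$, Matsubara, Jiang, Tran and Chen (2026) obtain such an average by Wasserstein exponential smoothing (WES). Their filter averages quantile functions with geometric weights. It is therefore an exact minimizer of discounted loss and also a Lipschitz function of the observations. They leave the case $d>1$ open, and suggest that it needs an approximation or another representation of the geometry.

For $d\ge2$ the two properties conflict. Geodesics and barycenters jump when two optimal matchings exchange places. Mixtures are Lipschitz, but even on point masses their loss is twice the minimum. The question is how stable an accurate smoother can be.

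This paper makes three contributions. First, we construct nearly optimal smoothers that are Lipschitz on all histories of $N$-point distributions, and show that the best constant has order $\sqrt{\log N}$ when $d\ge3$. The weights are arbitrary, so this also determines the best stability of approximate Wasserstein barycenters. Second, we derive a forecast-risk bound that involves no dimension, densities or transport maps. Third, we show that the stronger form of stability available on the line is incompatible with accuracy already in the plane.

Section 2 reviews the background. Section 3 constructs the smoother, Section 4 states the results, and Section 5 discusses what remains open. Proofs are in the Supplementary Material.

## 2 Background

This section recalls the least-squares form of exponential smoothing and then discusses earlier work.

### 2.1 Exponential Smoothing as Discounted Least Squares

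Write $W$ for the 2-Wasserstein distance on $\mathcal P_2(\mathbb R^d)$, and $[n]=\{1,\dots,n\}$. A history $\nu=(\nu_1,\dots,\nu_m)$ is listed with the latest observation first. For positive weights $w_j$ summing to one, put

$$L(\rho;\nu)=\sum_jw_jW^2(\rho,\nu_j),\qquad L^*(\nu)=\min_\rho L(\rho;\nu),\qquad d_w^2(\nu,\nu')=\sum_jw_jW^2(\nu_j,\nu'_j).$$

The minimizers of $L$ are the barycenters of Agueh and Carlier (2011). Exponential smoothing started from the oldest observation has weights

$$w_j=\theta(1-\theta)^{j-1}\quad(j<m),\qquad w_m=(1-\theta)^{m-1}.\tag{1}$$

For $d=1$, the quantile function of the WES forecast $F(\nu)$ is the $w$-average of the observed quantile functions. Hence

$$L(F(\nu);\nu)=L^*(\nu),\qquad W(F(\nu),F(\nu'))\le\sum_jw_jW(\nu_j,\nu_j')\le d_w(\nu,\nu').\tag{2}$$

On i.i.d. observations with Fréchet variance $\sigma^2$, its mean squared forecast error is $(1+\sum_jw_j^2)\sigma^2$. That of the naive forecast $\nu_1$ is $2\sigma^2$.

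### 2.2 Related Work on the Stability of Wasserstein Averages

The closest work is that of Carlier, Delalande and Mérigot (2022). They show that exact barycenters are discontinuous even for two-point distributions in the plane. They prove Hölder stability with exponent $1/6$ when a positive fraction of the inputs have densities bounded above and below on suitably regular supports. Penalized barycenters are more regular (Bigot, Cazelles and Papadakis, 2019), but a fixed penalty introduces a bias that does not shrink with the spread of the data. Le Gouic, Paris, Rigollet and Stromme (2019) obtain dimension-free statistical rates when the transport potentials are $\alpha$-strongly convex and $\beta$-smooth with $\beta-\alpha<1$. We give up a factor $1+\varepsilon$ in the loss and obtain exponent one with none of these assumptions.

Andoni, Naor and Neiman (2018) show that $\mathcal P_2(\mathbb R^3)$ has no bi-Lipschitz, or even uniform, embedding in Hilbert space. The quantile representation therefore has no direct substitute. Our lower bounds use their device of transporting mass along chains of closely spaced atoms. In another direction, Jiang, Chen, Matsubara and Tran (2026) add trend and seasonal components to WES.

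Several further ideas are borrowed. Lipschitz approximation algorithms were studied for graph problems by Kumabe and Yoshida (2023). Replacing a mean by the mean of a small subsample is Maurey's empirical method. The dual use of reversible chains goes back to Ball (1992). We combine it with the forward–backward martingales used by Naor, Peres, Schramm and Sheffield (2006) and the entropy method of Benjamini, Duminil-Copin, Kozma and Yadin (2015). The passage from stability to risk follows Bousquet and Elisseeff (2002). The Ramsey argument in the plane is modeled on Alon, Livni, Malliaris and Moran (2019).

## 3 Stable Wasserstein Exponential Smoothing

This section states the goal, describes how a matching of atoms is turned into a forecast, and then chooses the matching.

### 3.1 Stable Smoothers

Let $\mathcal E_N$ be the set of uniform distributions on $N$ points of $\mathbb R^d$, with repetitions allowed.

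**Definition 1 (Stable Smoother).** A map $F:\mathcal E_N^m\to\mathcal P_2(\mathbb R^d)$ is an $(\varepsilon,K)$-smoother if, for all $\nu$ and $\nu'$,

$$L(F(\nu);\nu)\le(1+\varepsilon)L^*(\nu),\qquad W(F(\nu),F(\nu'))\le K\,d_w(\nu,\nu').$$

Such a smoother reproduces constant histories exactly. With the weights (1), it forgets its initial value at the rate $K(1-\theta)^{(m-1)/2}$ on every data sequence.

### 3.2 Plans and Their Readout

Fix $\eta\in(0,1/20]$ and $k=\lceil1/\eta\rceil$. A *labeling* $x=(x_{j,b})_{j\in[m],b\in[N]}$ lists the atoms of a history $\nu(x)$. Fix also a tuple of lags $J\in[m]^k$, with weight $w_J=\prod_iw_{J_i}$. Dependence on $J$ is usually suppressed.

A *plan* is a probability vector $p$ on $[N]^k$ with uniform marginals. Let $\mathcal K$ be the set of plans. For $a\in[N]^k$, set

$$y_a=x_{J_1,a_1},\qquad z_a=\frac1k\sum_{i=1}^kx_{J_i,a_i},\qquad c_a(x)=\eta|y_a-z_a|^2.$$

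**Definition 2 (Readout).** The readout of a plan is

$$R(x,p)=\sum_ap_a\zeta_a,\qquad\zeta_a=(1-\eta)\delta_{z_a}+\eta\,\mathrm{Unif}[y_a,z_a].$$

The segments are essential. Moving mass $t$ between two isolated atoms changes a distribution by order $\sqrt t$ in $W$. Moving it along a segment that already carries mass changes the distribution by order $t$.

We assess a plan through

$$c(x,p)=\sum_ap_ac_a(x),\qquad\Lambda(x,p)=L\Big(\sum_ap_a\delta_{z_a};\nu(x)\Big)+c(x,p),\qquad S(x)=\min_{p\in\mathcal K}\Lambda(x,p)^{1/2}.$$

Given a choice of plan $p_J(x)$ for each $J$ and $x$, the forecast is

$$F(\nu)=\operatorname*{average}_{\text{labelings }x\text{ of }\nu}\ \sum_{J\in[m]^k}w_J\,R_J(x,p_J(x)).\tag{3}$$

### 3.3 Choosing the Plan

We use an entropy penalty whose temperature on each match is proportional to the cost of that match. This avoids any fixed length scale. Put

$$s_j^2=S(x)^2+L(\nu_j;\nu),\qquad\hat c_{jab}=|z_a-x_{j,b}|^2+c_a(x)+\eta s_j^2,\qquad\lambda=\frac{\eta}{\log(N^{k+1}/\eta)}.$$

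**Definition 3 (Stable WES).** If $S(x)>0$, minimize

$$\sum_jw_j\sum_{a,b}q_{jab}\Big(1+\lambda\log\frac{q_{jab}}{s_j^2}\Big),\qquad q_{jab}=\hat c_{jab}\gamma_{jab},\tag{4}$$

over $p\in\mathcal K$ and couplings $\gamma_j$ of $p$ with the uniform law on $[N]$. Let $p_J(x)$ be the optimal $p$. If $S(x)=0$, let $p_J(x)$ minimize $\Lambda(x,\cdot)$. Stable WES is the resulting forecast (3).

Here $S(x)^2$ is the value of a linear program, and (4) is strictly convex. The readout does not depend on the labeling, so the first average in (3) can be omitted. The forecast requires $m^k$ programs of each kind, with $O(mN^{k+1})$ variables each. For fixed $\eta$ their total size is polynomial.

## 4 Theoretical Analysis

Throughout, $N\ge2$, and $C$ and $c_0$ denote positive absolute constants whose values may change.

### 4.1 Accuracy and Stability

**Theorem 1 (Stability of the Explicit Smoother).** Let $\varepsilon\in(0,1]$ and $\eta=c_0\varepsilon$. For all $d,m,N$ and $w$, stable WES is an $(\varepsilon,K)$-smoother with $K=C\varepsilon^{-3}\log N$.

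The proof is in Supplement C.1. A better choice of plan gives the main result.

**Theorem 2 (Optimal Stability).** For all $\varepsilon\in(0,1]$ and all $d,m,N$ and $w$, there is an $(\varepsilon,K)$-smoother of the form (3) with

$$K=C\varepsilon^{-5/2}\sqrt{\log N}.$$

The proof is in Supplement C.2. Any obstruction to a stable choice of plan is witnessed by a reversible random walk on histories. We average optimal plans along that walk. The walk moves only diffusively, so accuracy is preserved. The averaged plans form a martingale whose total squared Hellinger movement is bounded by an entropy of order $\log N$.

Both theorems extend, up to an additive error, to arbitrary distributions on $[0,1]^d$. Rounding locations and masses puts each such distribution within $h\le1$ of $\mathcal E_N$, with $\log N\le Cd\log(2d/h)$. Smoothing the rounded history gives $\sqrt L\le\sqrt{1+\varepsilon}(\sqrt{L^*}+h)+h$ and the stability bound $K(d_w+2h)$.

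### 4.2 Forecast Risk

Let $\nu_0$ be the next observation, and suppose that all observations are square integrable in $W$. Put $\sigma^2=\inf_\rho\mathbb EW^2(\rho,\nu_0)$. Let $b_j^2$ be the infimum of $\mathbb EW^2$ over couplings of the laws of $\nu_0$ and $\nu_j$. The drift $b$ is defined by $b^2=\sum_jw_jb_j^2$.

**Theorem 3 (Forecast Risk).** If $\nu_0,\dots,\nu_m$ are independent random elements of $\mathcal E_N$, every $(\varepsilon,K)$-smoother satisfies

$$\big(\mathbb EW^2(F(\nu),\nu_0)\big)^{1/2}\le\Big(\sqrt{1+\varepsilon}+2K\max_j\sqrt{w_j}\Big)(\sigma+b)+b.$$

The proof is in Supplement C.3. By conditioning, the bound also applies to observations that are independent given a latent state process.

Suppose that consecutive laws are within $\Delta$ in this coupling distance. Take the weights (1) with $(1-\theta)^{m-1}\le\theta$. Then $b\le\sqrt2\Delta/\theta$. For the smoother of Theorem 2 and $\theta=c_0\varepsilon^7/\log N$,

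$$\big(\mathbb EW^2(F(\nu),\nu_0)\big)^{1/2}\le(1+\varepsilon)\sigma+5\Delta/\theta.$$

A forecaster who knew the law of $\nu_0$ would incur $\sigma$. In every dimension, a memory of order $\log N$ comes within a factor $1+\varepsilon$ of this, apart from the drift term.

### 4.3 Limits of Multivariate Smoothing

The dependence on $N$ in Theorem 2 cannot be improved.

**Proposition 1 (Sharpness).** Let $d\ge3$ and $\max_jw_j\le2/3$. For all $N\ge C$, every $(1/4,K)$-smoother has $K\ge c_0\sqrt{\log N}$.

The proof, in Supplement C.4, uses expander graphs, which cannot be drawn in the plane. A different obstruction applies there. Definition 1 allows observation $j$ an influence $K\sqrt{w_j}$, whereas (2) allows only $w_j$.

**Theorem 4 (Obstruction in the Plane).** Let $d\ge2$ and $\kappa_1,\dots,\kappa_m>0$. Suppose that a rule $F$ satisfies

$$W(F(\nu),F(\nu'))\le\sum_j\kappa_jW(\nu_j,\nu'_j)$$

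for all $N$ and all $\nu,\nu'\in\mathcal E_N^m$. Then, for some $N$, there is a finitely supported law on $\mathcal E_N$ with $\sigma>0$ under which i.i.d. observations give

$$\mathbb EW^2(F(\nu),\nu_0)\ge\Big(2-10\big(\textstyle\sum_j\kappa_j^2\big)^{1/2}\Big)\sigma^2.$$

The proof is in Supplement C.5. Take $\kappa_j=Kw_j$ with exponential weights as above. The worst-case risk ratio is then at least $2-10K\sqrt\theta$, while on the line WES achieves at most $1+\theta$. Thus, with constants independent of $N$, the influence bound in (2) and near-optimal risk for small $\theta$ coexist only when $d=1$.

## 5 Conclusion

Accurate and stable exponential smoothing of empirical distributions is possible in every dimension. An arbitrarily small relative loss of fit replaces the discontinuity of barycenters by a Lipschitz bound of order $\sqrt{\log N}$. This order is optimal for $d\ge3$, and the bound is strong enough to control forecast risk.

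The smoothers use the weighted history rather than a one-step recursion. The size of the explicit programs is exponential in $1/\varepsilon$, and Theorem 2 is an existence result. We have not optimized the powers of $\varepsilon$. We do not know whether the constant in Definition 1 must grow with $N$ in the plane. Nor do we know whether influence $w_j$ is attainable at the cost of a power of $\log N$.

# Supplementary Material

Supplement A states the intermediate lemmas, Supplement B proves them, and Supplement C proves the main results. We repeatedly use the joint convexity of $W^2$ under mixtures.

## A Preliminaries for Main Proofs

### A.1 Plans and Readouts

For $v\in(\mathbb R^d)^{m\times N}$, put $|v_j|^2=N^{-1}\sum_b|v_{j,b}|^2$ and $|v|_w^2=\sum_jw_j|v_j|^2$. For fixed $J$, define a Euclidean norm by

$$\|v\|^2=4\Big(|v|_w^2+|v_{J_1}|^2+\frac1k\sum_i|v_{J_i}|^2\Big).$$

Its $w_J$-average is $12|v|_w^2$. With $r_1=2+2/k$ and $r_i=2/k$ for $i>1$,

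$$c_a(v)\le\sum_ir_i|v_{J_i,a_i}|^2,\qquad\sum_ir_i|v_{J_i}|^2\le\|v\|^2.\tag{5}$$

Finally, define the cost-weighted Hellinger form

$$H_x(p,p')=\sum_ac_a(x)\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2.$$

It is jointly convex in $(p,p')$.

**Lemma 1.**

1. $\Lambda$ is continuous, convex in $p$, and satisfies $\Lambda(tx,p)=t^2\Lambda(x,p)$ for $t>0$.
2. $\Lambda(\cdot,p)^{1/2}$, $c(\cdot,p)^{1/2}$ and $S$ are 1-Lipschitz for $\|\cdot\|$.
3. $L(R(x,p);\nu(x))\le(1+\eta)\Lambda(x,p)$.
4. $L^*(\nu(x))\le S_J(x)^2$ for each $J$, and $\sum_Jw_JS_J(x)^2\le(1+2\eta)L^*(\nu(x))$.

**Lemma 2.** $W(R(x,p),R(x',p'))\le\sqrt8\,\eta^{-1}H_x(p,p')^{1/2}+\|x-x'\|$.

**Lemma 3.** Suppose that $\Lambda(x,p_J(x))\le(1+C_1\eta)S(x)^2$ for all $J$ and $x$, where $C_1\eta\le1$. Suppose also that $x\mapsto R_J(x,p_J(x))$ is $K_1$-Lipschitz on every segment in $\{S>0\}$, where $K_1\ge3$. Then (3) is an $(\varepsilon,\sqrt{12}K_1)$-smoother with $1+\varepsilon=(1+\eta)(1+2\eta)(1+C_1\eta)$.

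### A.2 Reversible Chains

**Lemma 4.** Let $(X_s)$ be a stationary reversible Markov chain on a finite set. Let $f$ take values in a Euclidean space, and let $T\ge1$. Then

$$\mathbb E\max_{s\le T}|f(X_s)-f(X_0)|^2\le CT\,\mathbb E|f(X_1)-f(X_0)|^2.$$

If $|f(X_1)-f(X_0)|\le1$ and $\mathbb E[|f(X_1)-f(X_0)|^2\mid X_0]\le1/T$, then also $\mathbb E|f(X_T)-f(X_0)|^4\le C$.

### A.3 Distributions Supported on a Graph

Let $G=(V,E)$ be a finite connected graph drawn in $\mathbb R^d$, with integer vertices and straight edges that meet only at common endpoints. Fix $\tau\in(0,1/3)$. The *cap* of a vertex consists of the points less than a fraction $\tau$ of the way along its incident edges. The rest of an edge $e$ is its *core* $Y_e$. By compactness, there is a *separation* $s>0$ such that any two points of the drawing at distance less than $s$ share an edge or a cap.

**Lemma 5.** The edges can be subdivided by a set $X\supset V$ with $|X|\le|V|+\lceil16|V|/s^2\rceil\sum_e|e|^2$ such that, for each $N\ge|X|$, the following holds after a dilation. The squared steps along each edge sum to $N$. Moreover, there is a 1-Lipschitz map $h:\mathcal P_2(\mathbb R^d)\to\mathbb R^E$, vanishing on distributions supported on $X$, for which

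$$W^2(\rho,\mu)+W^2(\rho,\mu')\ge(1-3\tau)\sum_va_vu(v)-\frac2\tau\sum_{e\in E(u)}h_e(\rho)^2.\tag{6}$$

Here $\rho$ is arbitrary, and $\mu,\mu'$ are supported on $X$ with $\mu-\mu'=N^{-1}\sum_{v\in V}a_v\delta_v$. The function $u:V\to\mathbb R$ is any function that changes by at most one across each edge, and $E(u)$ is the set of edges across which it changes.

In particular, advancing an atom of mass $1/N$ across every step of one edge costs exactly one.

## B Proofs of Supplement A

### B.1 Proof of Lemma 1

Item 1 is immediate. For item 2, change $x$ by $v$. The square root of the first term of $\Lambda$ changes by at most $|v|_w+(k^{-1}\sum_i|v_{J_i}|^2)^{1/2}$. That of the second changes by at most $c(v,p)^{1/2}$. By the first inequality in (5), the squares of these bounds sum to at most $\|v\|^2$.

For item 3, let $\rho=\sum_ap_a\delta_{z_a}$ and $\rho'=\sum_ap_a\mathrm{Unif}[y_a,z_a]$. Then $\eta W^2(\rho,\rho')\le c(x,p)/3$, and

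$$L(R;\nu)\le(1-\eta)L(\rho;\nu)+\eta L(\rho';\nu)\le(1+\eta)L(\rho;\nu)+\tfrac23c(x,p).$$

The first claim of item 4 is clear. For the second, glue optimal couplings from a barycenter to the $\nu_j$. This gives uniform labels $A_j\in[N]$ such that $Y_j=x_{j,A_j}$ and $\bar Y=\sum_jw_jY_j$ satisfy

$$U:=\mathbb E\sum_jw_j|Y_j-\bar Y|^2\le L^*.$$

The law of $(A_{J_1},\dots,A_{J_k})$ is a plan. Draw $J_0,\dots,J_k$ independently from $w$. Conditionally on the labels, the $Y_{J_i}$ are i.i.d., so

$$\sum_Jw_JS_J^2\le\mathbb E\Big|\frac1k\sum_{i=1}^kY_{J_i}-Y_{J_0}\Big|^2+\eta\,\mathbb E\Big|\frac1k\sum_{i=1}^kY_{J_i}-Y_{J_1}\Big|^2\le\Big(1+\frac1k+\eta\Big)U.\qquad\square$$

### B.2 Proof of Lemma 2

Coupling corresponding points of the segments gives $W(R(x,p'),R(x',p'))\le\|x-x'\|$. It remains to vary the plan with $x$ fixed.

Parametrize a segment from $y_a$ to $z_a$ by $[0,1]$. The quantile function of $\zeta_a$ is $Q(u)=\min(u_+/\eta,1)$. That of $t\delta_{y_a}+(1-t)\zeta_a$ lies between $Q(u-t)$ and $Q(u)$. Since $\int(Q(u)-Q(u-t))^2du\le t^2\int Q'^2=t^2/\eta$,

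$$W^2\big(\zeta_a,\ t\delta_{y_a}+(1-t)\zeta_a\big)\le|y_a-z_a|^2t^2/\eta.$$

The first marginals of $p$ and $p'$ agree, so the distribution

$$\bar\rho=\sum_a\min(p_a,p'_a)\zeta_a+\sum_a(p_a-p'_a)_+\delta_{y_a}$$

is symmetric in $p$ and $p'$. Where $p_a>p'_a$, take $t=1-p'_a/p_a$ and use $p_at^2\le4(\sqrt{p_a}-\sqrt{p'_a})^2$. This gives

$$W^2(R(x,p),\bar\rho)\le\frac4{\eta^2}\sum_{a:\,p_a>p'_a}c_a(x)\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2.$$

The symmetric bound and the triangle inequality finish the proof. $\square$

### B.3 Proof of Lemma 3

Accuracy follows from convexity and items 3 and 4 of Lemma 1.

Write $R(x)=R_J(x,p_J(x))$. If $S(x)=0$, then $R(x)=\nu_j(x)$ for every $j$. For any $x'$, it follows that

$$W(R(x'),R(x))=L(R(x');\nu(x))^{1/2}\le2S(x')+\|x-x'\|\le3\|x-x'\|.$$

A segment either avoids $\{S=0\}$ or can be split at a point of that set. Hence $R$ is globally $K_1$-Lipschitz.

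By Birkhoff's theorem, two histories have labelings with $|x-x'|_w=d_w(\nu,\nu')$. Apply the same relabeling to both, and average the squared Lipschitz bound over relabelings and over $J$. $\square$

### B.4 Proof of Lemma 4

Let $g(x)=\mathbb E[f(X_1)-f(X_0)\mid X_0=x]$, and set

$$D_s=f(X_{s+1})-f(X_s)-g(X_s),\qquad\hat D_s=f(X_s)-f(X_{s+1})-g(X_{s+1}).$$

These are martingale differences in forward and reversed time respectively, and

$$2(f(X_t)-f(X_0))=\sum_{s<t}(D_s-\hat D_s)-g(X_t)+g(X_0).$$

The first claim follows from Doob's inequality and $\max_t|g(X_t)|^2\le\sum_{t\le T}|g(X_t)|^2$.

Under the additional hypotheses, $|g|\le1$ and $|D_s|\le2$. The sums $M_t=\sum_{s<t}D_s$ satisfy $\mathbb E|M_t|^2\le1$. Expanding the fourth power gives

$$\mathbb E|M_{t+1}|^4-\mathbb E|M_t|^4\le\mathbb E(6|M_t|^2+8|M_t|+4)/T\le18/T.$$

The reversed sum is bounded in the same way. $\square$

### B.5 Proof of Lemma 5

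Put $M=\lceil16|V|/s^2\rceil$, and divide edge $e$ into $M|e|^2$ equal steps. Their squares sum to $1/M$. Define

$$r(z)=\operatorname{dist}(z,X),\qquad\psi_e(z)=\min\{r(z),(s/2-\operatorname{dist}(z,Y_e))_+\},\qquad h_e(\rho)=\|\psi_e\|_{L^2(\rho)}.$$

Distinct cores are at least $s$ apart, so at most one $\psi_e$ is positive at any point. If $\psi_e(z)$ and $\psi_{e'}(z')$ are positive with $e\ne e'$, their sum is at most $|z-z'|$. Thus $(\psi_e)_e$ is 1-Lipschitz into $\mathbb R^E$, and so is $h$.

Extend $u$ to be constant on caps and linear on cores, and put $f=(1-3\tau)u/M$. If $q,q'\in X$ are $i$ steps apart on an edge $e$, then

$$|f(q)-f(q')|\le\frac{1-3\tau}{1-2\tau}\,\frac{i}{M^2|e|^2}\le(1-\tau)|q-q'|^2.$$

Let $\hat z$ be a nearest point of $X$ to $z$, with ties broken by a fixed order. We claim that, for $q\in X$,

$$|f(q)-f(\hat z)|\le|q-z|^2+\tau^{-1}\sum_{e\in E(u)}\psi_e(z)^2.\tag{7}$$

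If $|q-z|\ge s/4$, this holds because the oscillation of $f$ is at most $|V|/M\le s^2/16$. Otherwise, both $q$ and $\hat z$ are within $s/4$ of $z$. If their $f$-values differ, they share an edge $e\in E(u)$, and the segment between them meets $Y_e$. Hence $\psi_e(z)=r(z)$. Now (7) follows from $(1-\tau)|q-\hat z|^2\le|q-z|^2+r(z)^2/\tau$.

Integrate (7) against optimal couplings of $\rho$ with $\mu$ and with $\mu'$, and add. Dilating space by $\sqrt{MN}$, and scaling $h$ by the same factor, gives (6). $\square$

## C Main Proofs

### C.1 Proof of Theorem 1

Fix $J$, and suppose that $S(x)>0$. Let $\Psi_j$ be the inner sum in (4), and put $Z_j=\sum_{a,b}q_{jab}$.

**Accuracy.** Since $Z_j\ge\eta s_j^2$, the usual bounds on entropy give

$$(1-\eta)Z_j\le\Psi_j\le Z_j\big(1+\lambda\log(Z_j/s_j^2)\big).$$

Suppose that $\Lambda(x,p)\le2S^2$ and that $\gamma_j$ is optimal for the cost $|z_a-x_{j,b}|^2$. Then

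$$Z_j\le2\Lambda(x,p)+2L(\nu_j;\nu)+\eta s_j^2\le5s_j^2,\qquad\Psi_j\le(1+2\eta)Z_j.\tag{8}$$

Also $\sum_jw_js_j^2\le S^2+4L^*\le5S^2$. Comparing the minimizer of (4) with a minimizer of $\Lambda$ therefore gives

$$\Lambda(x,p_J(x))\le\frac{(1+2\eta)(1+5\eta)}{1-\eta}S^2\le(1+10\eta)S^2.$$

So (8) applies with $p=p_J(x)$. Replacing a single $\gamma_j$ by an optimal coupling then shows that $Z_j\le6s_j^2$ at the minimizer of (4). There we have

$$\eta\gamma_{jab}\le q_{jab}/s_j^2\le6.\tag{9}$$

**Stability.** Let $x$ move with constant velocity $v$ along a segment in $\{S>0\}$. The coefficients $\hat c$ and $s_j$ are positive and Lipschitz in time. All entries of the minimizer are positive, because the uniform coupling is feasible and $q\log q$ has slope $-\infty$ at zero. By the implicit function theorem, the minimizer is a smooth function of the coefficients. It is thus Lipschitz in time.

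Differentiate the first-order condition at almost every time, and test it with $\dot\gamma$. With indices suppressed,

$$\lambda I=-\sum w_j\dot\gamma\,G,\qquad I=\sum w_j\hat c\,\frac{\dot\gamma^2}\gamma,\qquad G=\dot{\hat c}\Big(1+2\lambda+\lambda\log\frac q{s_j^2}\Big)-2\lambda\hat c\,\frac{\dot s_j}{s_j}.$$

By Cauchy–Schwarz, (9) and $Z_j\le6s_j^2$,

$$I\le\lambda^{-2}\sum w_j\frac{\gamma G^2}{\hat c}\le C\lambda^{-2}\sum w_j\gamma\Big(1+\lambda\log\frac1\gamma\Big)^2\frac{\dot{\hat c}^{\,2}}{\hat c}+C\sum_jw_j\dot s_j^2.$$

The definitions give $\sum_jw_j\dot s_j^2\le2\|v\|^2$ and

$$\dot{\hat c}_{jab}^{\,2}/\hat c_{jab}\le C\Big(|v_{j,b}|^2+\sum_ir_i|v_{J_i,a_i}|^2+\dot s_j^2\Big).$$

Fix $j$ and the value of one of $a_1,\dots,a_k,b$. The corresponding entries of $\gamma_j$ sum to $1/N$. Over these entries, $\sum\gamma(1+\lambda\log(1/\gamma))^2\le C/N$. Indeed, $\lambda\log(1/\gamma)\le4\eta$ when $\gamma\ge N^{-4(k+1)}$, and each smaller entry contributes at most $C\sqrt\gamma$. Therefore $I\le C\lambda^{-2}\|v\|^2$.

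Finally, $\hat c_{jab}\ge c_a$ and Cauchy–Schwarz give $\sum_ac_a\dot p_a^2/p_a\le I$. By Lemma 2, the readout is a Lipschitz curve with speed at most $C(\eta\lambda)^{-1}\|v\|\le C\eta^{-3}(\log N)\|v\|$. Lemma 3 completes the proof. $\square$

### C.2 Proof of Theorem 2

Fix $J$ and put $n=N^k$. We first find a map $p:\{S\le1\}\to\mathcal K$ such that, whenever $\|x-y\|\le1$,

$$\Lambda(x,p(x))\le S(x)^2+C\eta,\qquad H_x(p(x),p(y))\le C\eta^{-2}(\log n)\|x-y\|^2.\tag{10}$$

**Step 1: Duality.** These are closed conditions on a product of copies of the compact set $\mathcal K$. It is thus enough to satisfy them on each finite set $\mathcal X\subset\{S\le1\}$. For $x\in\mathcal X$, and for pairs with $0<\|x-y\|\le1$, define

$$g_x=\frac{\Lambda(x,p(x))-S(x)^2}\eta,\qquad g_{xy}=\frac{\eta^2(H_x+H_y)(p(x),p(y))}{2(\log n)\|x-y\|^2}.$$

These functions of $p\in\mathcal K^{\mathcal X}$ are nonnegative, continuous and convex. Let $\alpha(x)$ and $\beta(x,y)=\beta(y,x)$ be nonnegative weights of total mass one. By the minimax theorem, it suffices to find, for any such weights, a $p$ with

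$$\sum_x\alpha(x)g_x+\sum_{x,y}\beta(x,y)g_{xy}\le C.\tag{11}$$

**Step 2: The chain.** Put $\pi(x)=\alpha(x)+\sum_y\beta(x,y)$, and discard the points where it vanishes. For $y\ne x$, define

$$P(x,y)=\frac{\eta^2\beta(x,y)}{T\pi(x)\|x-y\|^2}.$$

Choose the integer $T$ so large that every holding probability is at least $1/2$. The chain $(X_s)$ started from $\pi$ is stationary and reversible. Its steps have norm at most one and conditional mean square at most $\eta^2/T$. By Lemma 4,

$$\mathbb E\max_{s\le T}\|X_s-X_0\|^2\le C\eta^2,\qquad\mathbb E\|X_T-X_0\|^4\le C.\tag{12}$$

Let $p_0(x)$ minimize $\Lambda(x,\cdot)$, and put $p_t=P^tp_0$. We show that (11) holds on average over $p=p_0,\dots,p_{T-1}$.

**Step 3: Accuracy.** By items 1 and 2 of Lemma 1,

$$\Lambda(x,p_t(x))\le\mathbb E\big[(S(x)+2\|X_t-x\|)^2\mid X_0=x\big].$$

Since $\alpha\le\pi$ and $g_x\ge0$, (12) gives $\sum_x\alpha(x)g_x\le C$ for every $t\le T$.

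**Step 4: Reduction to a martingale.** At $p=p_t$, symmetry gives

$$\sum_{x,y}\beta(x,y)g_{xy}=\frac T{\log n}\,\mathbb EH_{X_0}(p_t(X_0),p_t(X_1)).$$

Condition on $X_0=x$. As the chain holds with probability at least $1/2$,

$$H_x(p_{t+1}(x),p_t(x))\le2\,\mathbb E_xH_x(p_{t+1}(x),p_t(X_1)).$$

The squared triangle inequality then gives $\mathbb E_xH_x(p_t(x),p_t(X_1))\le6\,\mathbb E_xH_x(p_{t+1}(x),p_t(X_1))$.

The process $M_s=p_{T-s}(X_s)$ is a $\mathcal K$-valued martingale in the natural filtration $(\mathcal F_s)$. By stationarity, it remains to prove

$$\sum_{s<T}\mathbb EH_{X_s}(M_s,M_{s+1})\le C\log n.\tag{13}$$

**Step 5: Entropy.** Let $\phi(q)=q\log q$. The inequality $(\sqrt{q'}-\sqrt q)^2\le q'\log(q'/q)-q'+q$ shows that any nonnegative martingale satisfies

$$\mathbb E[(\sqrt{q_{s+1}}-\sqrt{q_s})^2\mid\mathcal F_s]\le\mathbb E[\phi(q_{s+1})-\phi(q_s)\mid\mathcal F_s].\tag{14}$$

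We use $c_a(X_s)\le2c_a(X_0)+2c_a(X_s-X_0)$ and treat the two terms separately.

For the first, apply (14) to $q_{s,a}=c_a(X_0)M_{s,a}$, and put $Z_s=\sum_aq_{s,a}$. Then

$$\sum_a\phi(q_{T,a})\le Z_T^2,\qquad\sum_a\phi(q_{0,a})\ge Z_0\log(Z_0/n)\ge-Z_0\log n-1.$$

Lemma 1 gives $Z_T=c(X_0,p_0(X_T))\le(1+\|X_T-X_0\|)^2$. Also $\mathbb EZ_0=\mathbb EZ_T$. Telescoping and (12) bound this contribution by $C\log n$.

For the second, fix $i\in[k]$ and $b\in[N]$, and set

$$\xi_s=\sum_{a:\,a_i=b}\big(\sqrt{M_{s+1,a}}-\sqrt{M_{s,a}}\big)^2,\qquad U_s=\max_{t\le s}|(X_t-X_0)_{J_i,b}|^2.$$

The entries with $a_i=b$ always sum to $1/N$. The sum of their $\phi$-values therefore stays in a fixed interval of length $(\log n)/N$. By (14), $\mathbb E[\sum_{s=t}^{T-1}\xi_s\mid\mathcal F_t]\le(\log n)/N$ for every $t$. Since $U$ is adapted and increases from zero,

$$\mathbb E\sum_{s<T}U_s\xi_s=\mathbb E\sum_{t=1}^{T-1}(U_t-U_{t-1})\sum_{s=t}^{T-1}\xi_s\le\frac{\log n}N\,\mathbb EU_T.$$

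Lemma 4 gives $\mathbb EU_T\le CT\,\mathbb E|(X_1-X_0)_{J_i,b}|^2$. Multiply by $r_i$ and sum over $i$ and $b$. By (5), the second contribution is at most

$$C(\log n)\,T\,\mathbb E\|X_1-X_0\|^2\le C\log n.$$

This proves (13), and hence (10).

**Step 6: Joining the scales.** For $l\in\mathbb Z$, let $p^l(x)=p(2^{-l-2}x)$ on $\{S\le2^{l+2}\}$. By homogeneity, its excess loss is at most $C\eta4^l$. The second bound in (10) holds for it when $\|x-y\|\le2^{l+2}$.

Choose a nonnegative Lipschitz function $\chi$, supported in $[-1,1]$, with $\sum_l\chi(t-l)^2=1$. For $S(x)>0$, put

$$\chi_l(x)=\chi(\log_2S(x)-l),\qquad p_J(x)=\sum_l\chi_l(x)^2p^l(x).$$

When $S(x)=0$, use a minimizer of $\Lambda$. Convexity gives $\Lambda(x,p_J(x))\le(1+C\eta)S(x)^2$.

Suppose that $0<\|x-y\|\le S(x)/2$. At most four indices $l$ are active at $x$ or $y$. For each of them, $2^l$ is comparable to $S(x)$ and the scaled bounds apply to the pair. Moreover, $|\chi_l(x)-\chi_l(y)|\le C\|x-y\|/S(x)$. The triangle inequality in $\ell^2$ gives

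$$H_x(p_J(x),p_J(y))\le2\sum_l\chi_l(y)^2H_x(p^l(x),p^l(y))+2\sum_l(\chi_l(x)-\chi_l(y))^2c(x,p^l(x)).$$

Since $c(x,p^l(x))\le CS(x)^2$, the right side is at most $C\eta^{-2}(\log n)\|x-y\|^2$. By Lemma 2, the readout is locally Lipschitz on $\{S>0\}$ with constant

$$C\eta^{-2}\sqrt{\log n}\le C\eta^{-5/2}\sqrt{\log N}.$$

Apply Lemma 3 with $\eta=c_0\varepsilon$. $\square$

### C.3 Proof of Theorem 3

For random variables $\xi_j$, write $\|\xi_j\|_*=(\sum_jw_j\mathbb E\xi_j^2)^{1/2}$. Fix $\rho$ and put $s=\|W(\rho,\nu_j)\|_*$. Then $s\le(\mathbb EW^2(\rho,\nu_0))^{1/2}+b$.

Let $\nu'_j$ be an independent copy of $\nu_j$, and let $\nu^{(j)}$ be the history with $\nu'_j$ in position $j$. Couple $\nu_j'$ with $\nu_0$, independently of the history, and then exchange $\nu_j$ and $\nu'_j$. This gives

$$\begin{aligned}(\mathbb EW^2(F(\nu),\nu_0))^{1/2}-b&\le\|W(F(\nu),\nu'_j)\|_*=\|W(F(\nu^{(j)}),\nu_j)\|_*\\&\le\|W(F(\nu),\nu_j)\|_*+K\|\sqrt{w_j}\,W(\nu_j,\nu'_j)\|_*\\&\le\big(\sqrt{1+\varepsilon}+2K\max_j\sqrt{w_j}\big)s.\end{aligned}$$

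Take the infimum over $\rho$. $\square$

### C.4 Proof of Proposition 1

For each large prime $q\equiv1\pmod4$, Lubotzky, Phillips and Sarnak (1988) give a connected 6-regular Cayley graph on $n\asymp q^3$ vertices with second eigenvalue at most $2\sqrt5$. Let $x$ be a uniform vertex and $x'$ a uniform neighbor. Every Euclidean-valued $f$ then satisfies

$$\mathbb E|f(x)-\mathbb Ef|^2\le2\,\mathbb E|f(x)-f(x')|^2.\tag{15}$$

Place vertex $i$ at $(i,i^2,i^3)$ and take $\tau=1/50$. The difference $z$ of two points of the drawing is $\sum_it_i(i,i^2,i^3)$, where the $t_i$ are the differences of their barycentric coordinates. At most four $t_i$ are nonzero, and they sum to zero. Testing against Lagrange polynomials gives $|t_i|\le4n^2|z|$. So edges do not cross, and $s=\tau/(4n^2)$ is a separation. Lemma 5 gives $|X|\le Cn^{12}$. For large $N$ we may thus choose the graph with $|X|<N$ and $\log n\ge c_0\log N$.

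Fix a vertex $o$. Let $\mu_x\in\mathcal E_N$ have one atom at each point of $X$, one more at $x$, and the remaining atoms at $o$. Advancing atoms along a shortest path gives $W^2(\mu_x,\mu_y)\le\operatorname{dist}_G(x,y)$.

By transitivity, $\ell=\mathbb E\operatorname{dist}_G(x,v)$ does not depend on $v$. Bounded degree gives $\ell\ge c_0\log n$. By (15) and Chebyshev's inequality,

$$\mathbb P\bi(\operatorname{dist}_G(x,v)<(1-\tau)\ell\big)\le\omega:=2/(\tau\ell)^2.$$

Some set of lags has total weight $t\in[1/3,2/3]$. Put $\mu_x$ at those lags and $\mu_o$ at the others, and call the forecast $\rho_x$. Since $L^*\le t(1-t)W^2(\mu_x,\mu_o)$, accuracy gives

$$\mathbb E[W^2(\rho_x,\mu_x)+W^2(\rho_x,\mu_o)]\le\tfrac56\ell.$$

Let $\bar h=\mathbb Eh(\rho_x)$. Then $|\bar h|^2\le\ell$, and (15) gives $\m.athbb E|h(\rho_x)-\bar h|^2\le2K^2$.

Apply (6) with $u_x=((1-\tau)\ell-\operatorname{dist}_G(x,\cdot))_+$. Each edge lies in $E(u_x)$ with probability at most $2\omega$. Hence

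$$\tfrac56\ell\ge(1-3\tau)(1-\tau)(1-\omega)\ell-\frac2\tau(4K^2+4\omega\ell).$$

Here $(1-3\tau)(1-\tau)>0.92$, and $\omega\to0$ as $N\to\infty$. Therefore $K^2\ge c_0\ell$. $\square$

### C.5 Proof of Theorem 4

Put $\kappa=(\sum_j\kappa_j^2)^{1/2}$. We may assume that $\kappa<1/5$. Let $\tau=4\kappa/5$, and let $B$ be a large integer. By Ramsey's theorem, there is a $D$ such that every coloring of the $(m+1)$-subsets of $[D]$ with $(B^2+1)^{(m+1)!}$ colors has a homogeneous set of size $B+2$.

**Step 1: The observations.** Start with a single oriented edge $G_0$. Obtain $G_{n+1}$ from $G_n$ by replacing every edge with $B$ parallel oriented paths of length two. The graph $G_D$ is simple and planar. By Fáry's theorem it has a straight-line drawing, whose vertices can be perturbed and scaled to be integers. Apply Lemma 5 with $N=|X|$. Then scale space and $h$ so that advancing along an edge costs $2^{-D}$.

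Let $\omega$ be uniform on $[B]^D$. Taking branch $\omega_l$ in every replacement at stage $l$ defines a path of $2^n$ edges in $G_n$. The descendants in $G_D$ of one of these edges form a *cell* of level $n$. Let $E_n(\omega)$ be the set of edges in these $2^n$ cells. The sets $E_n$ decrease with $n$. Given $\omega_1,\dots,\omega_n$, each edge lies in $E_{n+1}$ with probability at most $1/B$.

For $n\in[D]$ and $\iota\in\{0,1\}$, define $\mu_{n,\iota}\in\mathcal E_N$ as follows. Start from the uniform law on $X$. Along the selected path in $G_D$, advance an atom across every step that lies in a level-$n$ cell whose position has parity $\iota$, counting from zero. The net effect is to move one atom from the first to the last vertex of each such cell. So $\mu_{n,\iota}$ depends on $\omega$ only through $\omega_1,\dots,\omega_n$.

Fix $\omega$, and let $\iota$ be uniform and independent of a random level $n$. Each step is then taken with probability $1/2$. Comparison with the distribution obtained by advancing halfway across all steps gives $0<\sigma^2\le1/4$. Two independent observations satisfy $\mathbb EW^2\le1/2$.

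Let $g(\rho)$ be the projection of $h(\rho)$ onto the unit ball, and write $|g|_A^2=\sum_{e\in A}g_e^2$. Let $u$ start at zero, rise at unit slope through the even level-$n$ cells, fall through the odd ones, and vanish elsewhere. Then (6) gives

$$\tfrac12\big[W^2(\rho,\mu_{n,0})+W^2(\rho,\mu_{n,1})\big]\ge\tfrac12(1-3\tau)-\tau^{-1}|g(\rho)|_{E_n}^2.\tag{16}$$

Replacing $h$ by $g$ is legitimate because the left side exceeds one when $|h(\rho)|>1$.

**Step 2: The law of the level.** For $\mathbf n=(n_1,\dots,n_m)$, define

$$\Phi(\mathbf n,t)=\mathbb E_{\omega,\iota_1,\dots,\iota_m}\big|g(F(\mu_{n_1,\iota_1},\dots,\mu_{n_m,\iota_m}))\big|_{E_t}^2\in[0,1].$$

Color each $(m+1)$-subset of $[D]$ by the values $\lfloor B^2\Phi\rfloor$ at its $(m+1)!$ orderings. Take a homogeneous set $i_0<\dots<i_{B+1}$. Draw the level of each observation uniformly from $\{i_1,\dots,i_B\}$.

Put $T_l=E_{i_l}\setminus E_{i_{l+1}}$ for $0\le l\le B$. Let $A(\mathbf n)$ be the union of those $T_l$ for which $i_l$ or $i_{l+1}$ occurs in $\mathbf n$. Suppose that the entries of $\mathbf n$ are distinct. For every other $l$, the tuples $(\mathbf n,i_l)$ and $(\mathbf n,i_{l+1})$ have the same order type, so their $\Phi$-values differ by at most $B^{-2}$. The history does not depend on $\omega_{i_B+1}$, so $\Phi(\mathbf n,i_{B+1})\le1/B$. Writing $g=g(F(\nu))$, we obtain

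$$\mathbb E\big[|g|^2_{E_{i_0}\setminus A(\mathbf n)}\ \big|\ \mathbf n\big]\le3/B.\tag{17}$$

**Step 3: Two independent histories.** Draw a second history with the same $\omega$, and call the corresponding quantities $\mathbf n'$ and $g'$. Except with probability $6m^2/B$, no two of the $2m$ levels are equal or consecutive in the homogeneous set. In that case $A(\mathbf n)$ and $A(\mathbf n')$ are disjoint, and

$$|g|^2_{E_{i_0}}\le|g|^2_{E_{i_0}\setminus A(\mathbf n)}+2|g'|^2_{E_{i_0}\setminus A(\mathbf n')}+2|g-g'|^2.$$

Given $\omega$, the Efron–Stein inequality and the hypothesis on $F$ yield $\mathbb E|g-g'|^2\le\kappa^2/2$. Together with (17), this gives

$$\mathbb E|g|^2_{E_{i_0}}\le\kappa^2+(9+6m^2)/B.$$

The level $n$ of the next observation satisfies $E_n\subset E_{i_0}$. By (16), the risk averaged over $\omega$ is therefore at least

$$\frac12-\frac{3\tau}2-\frac{\kappa^2+(9+6m^2)/B}\tau\ge\frac{2-10\kappa}4$$

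for large $B$. Some $\omega$ attains this bound, and $\sigma^2\le1/4$ for every $\omega$. $\square$
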